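# Approximating Blind Pursuit-Evasion Games on Graphs Is EXPTIME-Complete, Even with One Pursuer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pursuit-evasion, the benchmark domain for partially observable stochastic shortest-path games, on arbitrary undirected graphs with $n$ vertices. A fixed number $K$ of pursuers, who observe nothing, minimize the expected time to capture an evader, who observes everything. We assume that the graph is $K$-cop-win, so that this time is finite. Let $\kappa=1$ for $K=1$ and $\kappa=K+1$ for $K\ge2$. For every fixed $K$ and every $\varepsilon\in(0,1/2)$, we prove that (1) the optimal expected capture time is $2^{\Theta(n^\kappa)}$ in the worst case, (2) approximating it within a factor of $2^{n^{\kappa-\varepsilon}}$ is EXPTIME-complete, and hence unconditionally impossible in deterministic polynomial time, and (3) distinguishing a polynomial capture time from one of at least $2^{n^{\kappa-\varepsilon}}$ is PSPACE-hard. The hardness proofs force the pursuers to play both sides of an interactive proof while the evader audits their memory and their coins.

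## 1 Introduction

In a partially observable stochastic shortest-path game (POSSPG), an imperfectly informed agent tries to reach a goal cheaply against a perfectly informed adversary. Tomášek *et al.* [2021] introduced the model and solved it to any precision by extending heuristic search value iteration [Horák *et al.*, 2017]. They evaluated their algorithm on a game where two blind pursuers chase an evader on a grid. A $3\times6$ grid remained unsolved after ten hours, and they left scalability for future work.

Pursuit-evasion appears to be among the simplest POSSPGs. Its transitions are deterministic, every move can be undone, all costs are equal, and there are no observations to process. If the evader is visible, the game is solvable in polynomial time for every fixed number of pursuers [Berarducci and Intrigila, 1993]. Its EXPTIME-completeness [Kinnersley, 2015] requires an unbounded team.

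Much less is known about blind pursuers. Isler and Karnad [2008] showed that one randomized blind pursuer wins wherever a sighted one does, but may need exponential time. Kehagias *et al.* [2013] bounded the expected capture time of a team by guessing the evader's moves one at a time. The same authors later reported that they could not find an efficient algorithm for the game [Kehagias *et al.*, 2014]. Other work requires capture with certainty, which is a different problem [Dereniowski *et al.*, 2015; Chiarelli *et al.*, 2026; Schürenberg and Stahlberg, 2026]. To our knowledge, both the complexity of the expected capture time and its worst-case order have remained open.

We settle both questions for every fixed $K$. The worst-case capture time is $2^{\Theta(n)}$ for one pursuer and $2^{\Theta(n^{K+1})}$ for $K\ge2$ (Theorem 2). This gives a trivial approximation ratio, and reducing its exponent by any power of $n$ is EXPTIME-hard (Theorem 3 and Corollary 1). Thus every deterministic POSSPG solver needs exponential time already for one pursuer on an explicitly given undirected graph. Our hard graphs are dense, and we make no hardness claim about grids.

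The reduction faces two obstacles. First, EXPTIME-hardness of games usually comes from alternation, but a blind player cannot respond to his opponent. We instead make him generate the random challenges of an interactive proof himself. To prove a false statement, he must either misreport the verifier's memory or make some coins predictable, and the evader can exploit both. Second, in an undirected graph the pursuers can run a gadget backwards or leave it. We design the graph so that every such deviation erases their progress.

Several ingredients are borrowed. The use of long cycles for the pursuers, escape vertices and a hub follows the lower bounds for sighted pursuers [Brandt *et al.*, 2017; Kinnersley, 2018]. Protecting the evader by a finite geometry follows Mamino [2013]. The interactive proof uses standard algebraic techniques, credited in Section 4.

## 2 Blind Pursuit-Evasion Games

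Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, and let $N[v]$ consist of $v$ and its neighbors. A *configuration* $c\in V^K$ lists the vertices of the pursuers, and $N[c]=\bigcup_iN[c_i]$. A *position* $(c,r)$ also specifies the vertex $r$ of the evader, which no pursuer occupies. An instance is a graph with an initial position. Constants in $O(\cdot)$ may depend on $K$.

In each stage, all units simultaneously move along an edge or stay. The game ends when a pursuer and the evader land on the same vertex or exchange vertices. Each stage has reward $-1$.

Player 1 (P1) controls the pursuers. He knows the initial position and learns nothing more until the game ends, so his strategy $\sigma_1$ is a distribution over infinite walks of configurations. Player 2 (P2) controls the evader and sees the whole past. The *capture time* is the negative of the POSSPG value:

$$\mathrm{ct}(G)=\inf_{\sigma_1}\sup_{\sigma_2}\ \mathbb E_{\sigma_1,\sigma_2}[\text{number of stages}].$$

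A move of the evader from $(c,r)$ is *safe* if it ends outside $N[c]$. A safe move cannot result in capture in that stage. Against any other move, some joint move of the pursuers captures. The same two facts hold when the sides alternate, so our results also cover that convention.

The graph is *$K$-cop-win* if there is no position from which the evader can guarantee safe moves forever. This is the classical condition that $K$ sighted cops catch a robber, and it can be checked in polynomial time.

### 2.1 Solving Blind Pursuit-Evasion Games

**Proposition 1.** *On a $K$-cop-win graph, P1 can guarantee expected capture time $2^{O(n^\kappa)}$ from every configuration without knowing where the evader is. The uniform strategy also has finite value.*

*Proof.* We construct a small set of short walks such that every deterministic evader strategy loses to one of them. A uniformly chosen walk then captures every evader, deterministic or not, with probability at least the inverse of the size of the set. P1 repeats this experiment until it succeeds.

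By backward induction, the positions can be numbered $1,\dots,M$, with $M\le n^{K+1}$, so that every safe move has a reply leading to a lower number. For the $j$-th position $(c,r)$, let $\mathcal W_j$ contain:

- for each vertex of $N[c]$, a one-step walk that puts a pursuer on it;
- for each safe move, its reply followed by each walk of the resulting position.

By induction, every deterministic evader starting at $r$ loses to some walk of $\mathcal W_j$. Different safe moves lead to different positions, so $|\mathcal W_j|\le n+\sum_{i<j}|\mathcal W_i|$, and thus $|\mathcal W_j|\le n2^{j-1}$. The union over $r$ has at most $n^22^M$ walks, each of length at most $M$. This proves the bound for $K\ge2$. For every $K$, the uniform strategy follows each of these walks with positive probability, so its value is finite.

For $K=1$ we use the characterization of Nowakowski and Winkler [1983]. The vertices of a cop-win graph can be ordered $v_1,\dots,v_n$ so that each $j\ge2$ has some $d_j\in\{v_1,\dots,v_{j-1}\}$ with
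$$N[v_j]\cap\{v_1,\dots,v_j\}\subseteq N[d_j].$$
Let $\pi_n$ be the identity on $V$, and obtain $\pi_{j-1}$ from $\pi_j$ by replacing the value $v_j$ with $d_j$. Each $\pi_j$ maps into $\{v_1,\dots,v_j\}$ and sends adjacent vertices to adjacent or equal ones.

The pursuer first walks to $v_1=\pi_1(r)$. Suppose that he stands on $\pi_{j-1}(r)\ne r$, with $j$ maximal. Then $\pi_j(r)=v_j$, and he stands on $d_j$. If the evader moves to $r'$, then $\pi_j(r')\in N[d_j]$. Moving there either captures or restores the assumption with a larger $j$. Hence every deterministic evader loses to a walk that visits vertices $d_j$ with increasing indices and then one more vertex. There are at most $n2^n$ such walks, each of length at most $n$. □

Games on $K$-cop-win graphs therefore satisfy both assumptions of Tomášek *et al.* [2021]. Their cutoff argument, combined with standard rounding, gives an exponential-time algorithm.

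**Proposition 2.** *For fixed $K$, the capture time on a $K$-cop-win graph can be computed within additive error $1/2$ in time $2^{n^{O(1)}}$.*

*Proof.* Let the integer $W$ be the bound from Proposition 1, and put $H=2W^2$. Let $t_H\le W$ be the optimal cost when only the first $H$ stages are charged. An optimal strategy for this cost leaves the evader free after $H$ stages with probability at most $W/H$. Switching then to the strategy of Proposition 1 shows that $t_H\le \mathrm{ct}(G)\le t_H+1/2$.

Consider vectors $z\in[0,H+1]^V$ whose entries are multiples of $1/(2H)$. Put $\Gamma_0(c)=\{0\}$. Include $z$ in $\Gamma_h(c)$ if there is a distribution $\mu$ over pairs $(c',z')$, with $c'$ reachable from $c$ in one stage and $z'\in\Gamma_{h-1}(c')$, such that

$$z(r)\ge1+\sum_{c',z'}\mu(c',z')\,\mathbf 1[(c,r)\to(c',r')\text{ is not a capture}]\;z'(r')$$

for all positions $(c,r)$ and all $r'\in N[r]$. This is a linear program of exponential size.

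By induction, every $z\in\Gamma_h(c)$ bounds the worst-case $h$-stage costs of some strategy: draw $(c',z')$ from $\mu$ and continue with the strategy for $z'$. Conversely, for every strategy, some $z\in\Gamma_h(c)$ exceeds its costs by at most $h/(2H)$. To see this, apply the induction hypothesis to its continuations and round up. Hence $\min_{z\in\Gamma_H(c)}z(r)$ also lies in $[t_H,t_H+1/2]$ at the initial position. □

## 3 Embedding Tests into Graphs

A *test* is a nondeterministic automaton $\langle Q,\delta,q_0,\top\rangle$ over the alphabet $\Sigma=\{0,1\}^2$. Every set $\delta(q,a)$ is nonempty, and the state $\top$ is absorbing. P1 draws an infinite word from a distribution of his choice. P2 reads it one letter at a time and chooses the next state after each letter, possibly at random. The word does not depend on these choices.

- The test is *$(T,p)$-passable* if some distribution makes the run reach $\top$ within $T\ge1$ letters with probability at least $p$, against every strategy of P2.
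- The test is *$\rho$-sound* if, against every distribution, P2 has a strategy that ever reaches $\top$ with probability at most $\rho$.

We show that a graph of size $O(|Q|L)$ can require P1 to pass a test $L^\kappa$ times in a row.

**Theorem 1.** *For every $K$ there is a constant $C$ with the following property. Given a test with $s$ states and an integer $L\ge1$, we can construct, in time polynomial in $sL$, an instance $G$ with $sL\le n\le CsL$ such that:*

*(a) if the test is $(T,p)$-passable with $p>0$, then $G$ is $K$-cop-win and $\mathrm{ct}(G)\le(nT)^C\,p^{-CL^\kappa}$;*

*(b) if the test is $\rho$-sound with $0<\rho\le1$, then $\mathrm{ct}(G)\ge\frac12\rho^{-L^\kappa}$.*

### 3.1 The Construction

**Signals and labels.** We add three letters $+$, $\#$ and $*$ to $\Sigma$. A *signal* is a pair $(a,\varphi)$ of a letter and a *phase* $\varphi\in\mathbb Z_3$. A *label* is either $\bot$ or a pair in $Q\times\{0,\dots,L\}$. Put $\lambda_0=(q_0,0)$. The successor sets $\Delta(\lambda,a)$ are as follows.

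| Letter | Transitions | All other labels |
|---|---|---|
| $a\in\Sigma$ | $(q,j)\to(q',j)$ for $q'\in\delta(q,a)$ | go to $\bot$ |
| $+$ | $(\top,j)\to(q_0,j)$ | go to $\bot$ |
| $\#$ | $(\top,j)\to(q_0,j+1)$ for $j<L$; $(\top,L)$ has no successor | go to $\bot$ |
| $*$ | $\bot\to\lambda_0$ | go to $\bot$ |

**The field.** The set $X$ has a vertex $(\lambda,a,\varphi)$ for every label and signal. Let $X_h$ denote its vertices with signal $h$. Vertices of equal phase are adjacent. In addition, $(\lambda,a,\varphi)$ is adjacent to $(\lambda',a',\varphi+1)$ exactly when

$$\lambda'\in\Delta(\lambda,a'),\qquad\text{or}\qquad\lambda=\bot\text{ and }a'\ne *.\tag{1}$$

**The tracks.** For $K=1$, put $p_1=1$. For $K\ge2$, choose a prime $p_i\in(2^{i-1}L,2^iL]$ for each $i\le K$. In both cases, $P=p_1\cdots p_K$ satisfies
$$L^\kappa\le LP<(L+1)P=O(L^\kappa).$$

There are $K$ disjoint tracks. Track $A_i$ has a vertex $(u,a,\varphi)$ for every *clock value* $u\in\mathbb Z_{p_i}$ and every signal, except that the letter $\#$ occurs only with $u=0$. Within a track, vertices with equal clock and phase are adjacent. Also, $(u,a,\varphi)$ is adjacent to $(u',a',\varphi+1)$ exactly when

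$$u'=u+\mathbf 1[a'\in\{+,\#\}].\tag{2}$$

A vertex of $A_1$ with signal $h$ is adjacent to all of $X\setminus X_h$. A *hub* $\omega$ is adjacent to all of $X$ and to all track vertices.

**Guard sets.** A configuration is *legal* if there is one pursuer on each track and all of them have the same signal. Let $\mathcal D$ consist of the sets $A_1,\dots,A_K$ and, for each $i\ge2$ and each signal $h$, the set

$$\{\omega\}\cup\{v\in A_i:\text{$v$ has signal }h\}\cup\{v\in A_1:\text{$v$ has a signal other than }h\}.$$

A configuration is legal if and only if it meets every set in $\mathcal D$. Note that $|\mathcal D|=O(1)$.

**The havens.** Let $\nu$ be the least prime with $\nu\ge(3K+1)|\mathcal D|$ and $\nu(\nu-1)\ge|X|$. The set of *havens* is $Y=\mathbb F_\nu^2$. Split $\mathbb F_\nu$ into parts indexed by $\mathcal D$, each of size at least $3K+1$. Let $Y_D$ contain the havens whose first coordinate is in the part of $D$. Join all of $Y_D$ to all of $D$.

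Finally, we join each vertex of $X\cup Y$ to a *curve* of havens, ignoring loops.

- The haven $(x',y')$ has the curve $y=x'x-y'$. This relation between havens is symmetric.
- Each vertex of $X$ receives its own pair $(\alpha,\beta)$ with $\alpha\ne0$. If its label is not $\bot$, its curve is $y=\alpha x^2+\beta x$.
- Each vertex labeled $\bot$ is replaced by $\nu$ copies, which inherit its adjacencies outside $Y$. Their curves are $y=\alpha x^2+\beta x+\gamma$, one for each $\gamma\in\mathbb F_\nu$.

There are no other edges. The graph is connected, and $n=\Theta(sL)$ because $\nu^2=O(sL)$. The pursuers start at $\omega$, and the evader starts in a haven.

**Proposition 3.** *Consider a position $(c,r)$.*

1. *If $c$ is illegal and $r\in X\cup Y$, the evader has a safe move to a haven.*
2. *If $c$ is legal with signal $h$, every move into $X_h$ is safe. Moreover, every haven has a neighbor in $X_h$ labeled $\bot$.*
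3. *If $c$ is legal with signal $h$ and the evader moves to a vertex outside $X_h$, then uniformly random pursuer moves in this stage and the next capture him with probability at least $n^{-2K}$.*

*Proof.* (1) Choose $D\in\mathcal D$ that contains no pursuer. The curve of $r$ has at least $3K+1$ points in $Y_D$. Pursuers on tracks or at the hub are adjacent to none of them. A pursuer in $X\cup Y$ has a different curve from $r$, and two curves share at most two points. Counting his own vertex, he makes at most three of the points unsafe. So a safe point remains.

(2) No pursuer is on or adjacent to $X_h$. The curves of the copies of $(\bot,h)$ cover $Y$.

(3) The set $N[c]$ contains $X\setminus X_h$, all of $Y$, and $\omega$. For $K=1$ it also contains $A_1$, which is then a clique. If the evader moves into $N[c]$, one of at most $n^K$ joint moves captures him.

Otherwise, $K\ge2$ and he moves to some $v\in A_i$. With probability at least $n^{-K}$, the pursuer on $A_i$ stays and another pursuer moves to $\omega$. The first is adjacent to all of $Y_{A_i}$, and the rest of $N[v]$ lies in $N[\omega]$. The evader's next move is therefore unsafe, and he is captured with probability at least $n^{-K}$. □

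### 3.2 Bounding the Capture Time

*Proof of Theorem 1(a).* P1 plays in rounds. In each round he first walks, in at most $n$ stages, to a legal configuration $c^0$ with signal $(*,0)$ and all clocks zero. He then draws a *plan* $c^0,c^1,\dots$ of legal configurations in which the phase always advances by one. The letters after $c^0$ are:

- the letter $*$, once or twice according to a fair coin;
- then $M=(L+1)P$ blocks. Each block consists of $T$ letters drawn afresh from the passing distribution, followed by $\#$ if its number is divisible by $P$ and by $+$ otherwise.

By (2), the plan is a walk. It has at most $B=3+M(T+1)$ configurations.

Fix a deterministic evader strategy, and suppose that the plan is followed to its end. Call the move he makes against $c^t$ *compliant* if it ends in $X_h$, where $h$ is the signal of $c^t$. His first compliant move chooses a label before he learns the coin. By (1), each further $*$ sends $\bot$ to $\lambda_0$ and every other label to $\bot$. So one of the two outcomes of the coin forces a compliant evader to $\lambda_0$.

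From a label other than $\bot$, compliant moves follow $\Delta$. Each block therefore brings him to $\top$, or makes him stop complying, with conditional probability at least $p$. If all blocks reach $\top$, the last $\#$ finds him at $(\top,L)$, where no compliant move exists. Hence he makes a non-compliant move with probability at least $p^M/2$.

In the actual round, P1 also draws an independent uniform index $\tau\in\{0,\dots,B-1\}$. He follows the plan until $c^\tau$, or until it ends, and then makes two uniformly random moves. The evader's play, up to and including his move against $c^\tau$, is the same as against the full plan. That move is thus his first non-compliant one with probability at least $p^M/(2B)$.

By Proposition 3(3), each round succeeds with probability at least $p^M/(2Bn^{2K})$. From every initial position, we obtain
$$\mathrm{ct}(G)\le2Bn^{2K}(n+B+2)\,p^{-M}.$$
This gives the stated bound. It also shows that the evader cannot move safely forever, so $G$ is $K$-cop-win. □

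*Proof of Theorem 1(b).* Fix $\sigma_1$. Against an illegal configuration, the evader moves safely to a haven. Against a legal configuration with signal $h=(a',\varphi')$, he moves into $X_h$ as follows.

From a haven, he takes the label $\bot$, using Proposition 3(2). Otherwise he stands on some $(\lambda,a,\varphi)\in X$, and the previous configuration was legal with signal $(a,\varphi)$. There are four cases.

1. If $\varphi'=\varphi$, he takes the label $\bot$.
2. If $\varphi'=\varphi-1$ and $a\ne *$, he takes $\bot$, which (1) allows. If $\varphi'=\varphi-1$ and $a=*$, his strategy ensures that $\lambda\in\{\bot,\lambda_0\}$. He takes the other of these two labels, which (1) also allows.
3. If $\varphi'=\varphi+1$ and $a'=*$, he follows $\Delta$ to $\bot$ or $\lambda_0$.
4. If $\varphi'=\varphi+1$ and $a'\ne*$, we call the stage *regular*. He follows $\Delta$, with the choices specified below.

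Every non-regular stage leaves him in a haven or with a label in $\{\bot,\lambda_0\}$, which justifies the claim in case 2. All these moves are safe. He can therefore be captured only after getting *stuck*, that is, after reading $\#$ at $(\top,L)$ in a regular stage.

An *episode* starts when a non-regular stage leaves him at $\lambda_0$, and it lasts while the stages are regular. He cannot get stuck outside episodes, because regular stages preserve $\bot$. The letters $+$ and $\#$ divide an episode into blocks.

At the start of a block with label $(q_0,j)$, consider the conditional distribution of its letters from $\Sigma$, given the pursuers' walk so far. Extend finite blocks to infinite words by a fixed letter. The evader plays the strategy that $\rho$-soundness provides against this distribution, using fresh randomness. The pursuers' walk is independent of his randomness. Hence, conditional on the whole past, the block reaches $\top$ with probability at most $\rho$.

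There are no edges between tracks, so in a regular stage every clock obeys (2). All clocks are zero at each $\#$, and the $p_i$ are pairwise coprime. The number of blocks from one $\#$ to the next is therefore a positive multiple of $P$. Getting stuck requires $L+1$ letters $\#$, and so at least $LP\ge L^\kappa$ blocks, all of which reach $\top$.

Each episode thus gets him stuck with probability at most $\eta=\rho^{L^\kappa}$. At most one episode starts per stage, so capture within $t$ stages has probability at most $t\eta$. The expected number of stages is at least $\sum_{t\ge0}\max(0,1-t\eta)\ge1/(2\eta)$. □

**Theorem 2.** *For fixed $K$, the largest capture time over $K$-cop-win instances with at most $n$ vertices is $2^{\Theta(n^\kappa)}$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, consider the following test. P2 stores a bit of his choice on the first letter. The run then enters $\top$ if the second letter begins with that bit, and a different absorbing state otherwise. Uniform choices by the respective players show that the test is $(2,1/2)$-passable and $1/2$-sound. Apply Theorem 1 with $L=\Theta(n)$. □

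## 4 Hardness of Approximation

We now construct a test of polynomial size that can be passed reliably exactly when an exponential-time computation accepts.

### 4.1 A Verifier with Small Memory

A *program* has $m$ one-bit registers $R_1,\dots,R_m$ with given initial values, and a list of instructions that it executes in a loop. An *input* instruction writes a bit chosen by a prover to a register. A *coin* instruction writes a random bit. A *gate* writes a Boolean function of two registers. The list ends with the gate $R_1:=R_2$ and the instruction "accept if $R_1=1$". One execution of the list is a *pass*.

The next proposition is a variant of known interactive proofs [Lund *et al.*, 1992; Shamir, 1992]. It uses the degree reduction of Shen [1992], polynomial sequences as in Trevisan and Vadhan [2007], and the layer-by-layer verification in small space of Goldwasser *et al.* [2015]. We include a proof because we need to count the bad coin strings in each pass.

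**Proposition 4.** *Let $\mathcal L\in\mathrm{EXPTIME}$. Given $w$, we can compute in polynomial time a program and integers $k,J,b$, where $|w|\le k\le|w|^{O(1)}+O(1)$ and $1\le bJ\le e^{2k}/4$. The coin instructions of the program form one consecutive group of length $\ell\ge9k^2$. Moreover:*

1. *If $w\in\mathcal L$, the inputs can be chosen as functions of earlier coins so that the program always accepts within $J$ passes.*
2. *If $w\notin\mathcal L$, the execution preceding each group of coins determines at most $b$ bad strings in $\{0,1\}^\ell$. The program accepts only if one of the first $J$ groups is bad.*

*If $\mathcal L\in\mathrm{PSPACE}$, we can take $J=O(k^2)$.*

*Proof.* Choose $\ell=2\cdot3^j$ in $[9k^2,27k^2)$. The polynomial $Z^\ell+Z^{\ell/2}+1$ is irreducible over $\mathbb F_2$ [van Lint, 1999], which gives an explicit field $\mathbb F$ of size $2^\ell$.

We construct polynomials $f_0,\dots,f_J$ in $k$ variables over $\mathbb F$, of total degree at most $d=O(k^2)$, with three properties:

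- $f_0$ can be evaluated in polynomial time.
- $w\in\mathcal L$ if and only if $f_J(0)=v^*$, for a known $v^*$.
- For $t\ge1$,
$$f_t(x)=\Phi_t\big(x,f_{t-1}(x^1),f_{t-1}(x^2),f_{t-1}(x^3)\big),\tag{3}$$
where the points $x^1,x^2,x^3$ and the function $\Phi_t$ are computable in polynomial time, given $x$ and $t$ in binary.

*The polynomials.* Take a deterministic one-tape machine for $\mathcal L$. Choose $k$ so that it halts within $2^k$ steps on a cyclic tape of $2^k$ cells, indexed by $\{0,1\}^k$. Encode the content of a cell, including the state if the head is there, as an element of $\mathbb F$. We may assume that halting configurations stay unchanged and that cell $0$ finally contains $v^*$ exactly when the machine accepts. By interpolation, the rule that updates a cell from itself and its two neighbors is a polynomial $\Psi$ of constant degree.

Let $f_0$ be the multilinear extension of the initial tape. It is easy to evaluate because all but $O(|w|+1)$ cells are blank. The maps
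$$\mathrm{succ}(x)_i=x_i+\prod_{j<i}x_j,\qquad\mathrm{pred}(x)_i=x_i+\prod_{j<i}(1+x_j)$$
add and subtract one on Boolean vectors. For each machine step, we first apply
$$f\mapsto\Psi(f\circ\mathrm{pred},\,f,\,f\circ\mathrm{succ}),$$
and then, for $i=1,\dots,k$,
$$f\mapsto(1+x_i)\,f|_{x_i=0}+x_i\,f|_{x_i=1}.\tag{4}$$

The first operation turns a multilinear polynomial into one of degree $O(k^2)$. Operation (4) replaces every positive power of $x_i$ by $x_i$. So these $k$ operations preserve the values on $\{0,1\}^k$, do not raise the degree, and restore multilinearity. Every operation has the form (3), and $J=(k+1)2^k$.

For $\mathcal L\in\mathrm{PSPACE}$, we start instead from a quantified CNF formula of size at most $k$. Let $f_0$ be the product of the polynomials of its clauses. For each quantifier, from the innermost outwards, apply (4) to all variables. Then replace $f$ by $gg'$ for $\forall x_i$, or by $g+g'+gg'$ for $\exists x_i$, where $g=f|_{x_i=0}$ and $g'=f|_{x_i=1}$. This gives $d\le2k$, $J=O(k^2)$ and $v^*=1$.

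*The verifier.* It stores a claim "$f_t(x)=v$", initially "$f_J(0)=v^*$". Fix distinct $e_1,e_2,e_3\in\mathbb F$, and let $\gamma:\mathbb F\to\mathbb F^k$ be the curve of degree at most two with $\gamma(e_i)=x^i$. One pass does the following:

1. It reads a univariate polynomial $g$ of degree at most $2d$ as input.
2. It draws $\xi\in\mathbb F$ using $\ell$ coins.
3. It checks that $v=\Phi_t(x,g(e_1),g(e_2),g(e_3))$.
4. It replaces the claim by "$f_{t-1}(\gamma(\xi))=g(\xi)$".

A claim about $f_0$ is checked at once, and the verifier accepts if it is true. After any failed check, it loops forever without accepting. A pass is computed by a circuit of polynomial size, so the verifier can be written as a program.

If the initial claim is true, the inputs $g=f_{t-1}\circ\gamma$ always lead to acceptance. If the current claim is false and the check succeeds, then (3) implies $g\ne f_{t-1}\circ\gamma$. The next claim is then true for at most $b=2d$ values of $\xi$, which we declare bad. In all other situations no string is bad. Finally, $bJ=O(k^32^k)\le e^{2k}/4$ once $k$ exceeds a constant. □

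### 4.2 Auditing the Verifier

P1 will announce an entire execution of the program, including its coins. The test cannot store the registers, so P2 secretly watches one of them, as in classical reductions to games with hidden information [Reif, 1984]. The test cannot enforce fair coins either. It suffices to enforce that almost all coins are slightly unpredictable, in the sense of Santha and Vazirani [1986].

**Proposition 5.** *From the program of Proposition 4, we can construct in polynomial time a test with $s\ge\max(m,k)$ states such that:*

1. *it is $(T,p)$-passable for some $T$ and some $p>0$;*
2. *if $w\in\mathcal L$, it is $(Jk^{O(1)},\,1-2^{-k})$-passable;*
3. *if $w\notin\mathcal L$, it is $(1-\frac1{2m})$-sound.*

*Proof.* The first letter of the word is a dummy. Each later letter describes the next instruction. For an input or a coin, its first bit is the value written. For a gate, its two bits claim the values of the operands, and the value written is computed from these claims. For the last instruction, its first bit claims the value of $R_1$. The word thus determines the register contents at all times. A *lie* is a claim that differs from the content of its register.

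On the dummy letter, P2 chooses a register to watch. Just before any coin letter, he may predict the coin, provided that none of his earlier predictions was wrong. The state records the next instruction, the watched register and its content, the pending prediction, and either the number of correct predictions or the fact that one was wrong. There are polynomially many states.

The run enters an absorbing state other than $\top$ when a lie concerns the watched register or when P2 makes his $k$-th correct prediction. Otherwise, it enters $\top$ when acceptance is claimed.

(1) A player who saw the state could reach $\top$ in one pass. He would contradict every prediction and tell the truth about the watched register. If $R_1$ is not watched, he would finally claim $R_1=1$. If it is watched, he would claim $R_2=1$ at the last gate and then truthfully claim $R_1=1$. A uniformly random word agrees with this play with probability at least $4^{-T}$, where $T-1$ is the length of the instruction list.

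(2) P1 tosses fair coins, chooses the inputs as in Proposition 4, and never lies. Each coin is independent of the past, so P2's first $k$ predictions are all correct with probability at most $2^{-k}$.

(3) Fix a distribution over words, and put $\theta=1-1/(4k)$. Call a coin *predictable* if one of its values has conditional probability greater than $\theta$, given the earlier letters. P2 watches a uniformly random register and predicts the likely values of the first $k$ predictable coins. We bound two events that depend only on the word.

Let $E_1$ be the event that one of the first $k$ predictable coins takes its unlikely value. Then $\mathbb P[E_1]\le k(1-\theta)=1/4$.

Let $E_2$ be the event that one of the first $J$ coin groups is preceded by no lie, is bad, and contains fewer than $k$ predictable coins. Condition on the letters before a group, and fix a bad string. Let $u_j$ count the unpredictable coins among the first $j$ of the group. The process
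$$\theta^{-u_j}\cdot\mathbf 1[\text{the first $j$ coins agree with the string}]$$
is a nonnegative supermartingale starting at $1$, because an unpredictable coin agrees with probability at most $\theta$. By Markov's inequality, the group equals this string and has $u_\ell\ge\ell-k$ with probability at most $\theta^{\ell-k}\le e^{-2k}$. Hence $\mathbb P[E_2]\le bJe^{-2k}\le1/4$.

With probability at least $1/2$, the word lies outside $E_1\cup E_2$. Consider such a word. If it never claims acceptance, the run never reaches $\top$. If it claims acceptance without lying, it has drawn a bad group by Proposition 4. That group contains at least $k$ predictable coins, so P2 has already made $k$ correct predictions. If it lies at or before its first claim of acceptance, P2 watches the register of the first lie with probability at least $1/m$. In total, the run avoids $\top$ with probability at least $1/(2m)$. □

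### 4.3 The Reduction

**Theorem 3.** *For every fixed $K\ge1$ there is a constant $C'$ such that the following holds for every $\varepsilon\in(0,1/2)$, on instances whose graph is $K$-cop-win.*

*(a) Distinguishing $\mathrm{ct}(G)\le2^{n^\varepsilon}$ from $\mathrm{ct}(G)\ge2^{n^{\kappa-\varepsilon}}$ is EXPTIME-complete.*

*(b) Distinguishing $\mathrm{ct}(G)\le n^{C'}$ from $\mathrm{ct}(G)\ge2^{n^{\kappa-\varepsilon}}$ is PSPACE-hard.*

*Proof.* We consider only sufficiently large $n$, for which the two cases are well separated. Membership in (a) follows from Proposition 2.

For hardness, take the test of Proposition 5, with $k$ larger than a suitable constant. Apply Theorem 1 with $L=s^g$, where the constant integer $g$ satisfies $(g+1)\varepsilon>\kappa+1$. The construction takes polynomial time and gives $n=\Theta(s^{g+1})$. By Proposition 5(1), the graph is $K$-cop-win whether or not $w\in\mathcal L$.

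If $w\notin\mathcal L$, then Theorem 1(b) and $m\le s$ give
$$\mathrm{ct}(G)\ge\tfrac12\exp\!\big(L^\kappa/(2m)\big)\ge\tfrac12\exp\!\big(s^{g\kappa-1}/2\big)\ge2^{n^{\kappa-\varepsilon}},$$
since $(g+1)(\kappa-\varepsilon)<g\kappa-1$.

If $w\in\mathcal L$, we use Theorem 1(a) with $p=1-2^{-k}$. As $L$ is polynomial in $k$, we have $p^{-CL^\kappa}\le2$, and so $\mathrm{ct}(G)\le2(nT)^C$.

For $\mathcal L\in\mathrm{EXPTIME}$, we have $T=2^{O(k)}$ and $k\le s=o(n^\varepsilon)$, which proves (a). For $\mathcal L\in\mathrm{PSPACE}$, the bound $T$ is polynomial in $k$. Increasing $g$ ensures $T\le n$, which proves (b) with $C'=2C+1$. □

**Corollary 1.** *Fix $K\ge1$ and $\varepsilon\in(0,1/2)$. Approximating the capture time on $K$-cop-win graphs within a factor of $2^{n^{\kappa-\varepsilon}}$ is EXPTIME-complete. There is $\zeta>0$ such that no deterministic algorithm achieves this factor in time $O(2^{n^\zeta})$.*

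*Proof.* Proposition 2 gives the upper bound, since $\mathrm{ct}(G)\ge1$. For large $n$ we have $n^{\varepsilon/2}+2n^{\kappa-\varepsilon}<n^{\kappa-\varepsilon/2}$. An approximation within the stated factor therefore separates the two cases of Theorem 3(a) with parameter $\varepsilon/2$.

By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^{|w|})$. Its reduction produces graphs of polynomial size, which rules out time $O(2^{n^\zeta})$ for small enough $\zeta$. □

## 5 Conclusion

For every fixed number of blind pursuers, we have determined the worst-case expected capture time on $K$-cop-win graphs up to a constant in the exponent. We have also shown that improving the resulting trivial approximation by a power of $n$ in the exponent is EXPTIME-complete. Exponential running time in POSSPG solvers is therefore unavoidable even with deterministic moves, unit costs, no observations before the goal, and a uniform strategy of finite value.

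Efficient algorithms must exploit further structure. Our construction uses large cliques and vertices of high degree, so the complexity on planar graphs and on graphs of bounded degree remains open. So does the exact complexity when the number of pursuers is part of the input.

## References

[Berarducci and Intrigila, 1993] A. Berarducci and B. Intrigila. On the cop number of a graph. *Advances in Applied Mathematics*, 14(4), 1993.

[Brandt *et al.*, 2017] S. Brandt, Y. Emek, J. Uitto, and R. Wattenhofer. A tight lower bound for the capture time of the cops and robbers game. In *ICALP*, 2017.

[Chiarelli *et al.*, 2026] N. Chiarelli, P. Dorbec, M. Stojaković, and A. Taranenko. Patrolling cop vs omniscient robber. *arXiv:2603.08052*, 2026.

[Dereniowski *et al.*, 2015] D. Dereniowski, D. Dyer, R. M. Tifenbach, and B. Yang. The complexity of zero-visibility cops and robber. *Theoretical Computer Science*, 607, 2015.

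[Goldwasser *et al.*, 2015] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

[Horák *et al.*, 2017] K. Horák, B. Bošanský, and M. Pěchouček. Heuristic search value iteration for one-sided partially observable stochastic games. In *AAAI*, 2017.

[Isler and Karnad, 2008] V. Isler and N. Karnad. The role of information in the cop-robber game. *Theoretical Computer Science*, 399(3), 2008.

[Kehagias *et al.*, 2013] A. Kehagias, D. Mitsche, and P. Prałat. Cops and invisible robbers: The cost of drunkenness. *Theoretical Computer Science*, 481, 2013.

[Kehagias *et al.*, 2014] A. Kehagias, D. Mitsche, and P. Prałat. The role of visibility in pursuit/evasion games. *arXiv:1402.6136*, 2014.

[Kinnersley, 2015] W. B. Kinnersley. Cops and Robbers is EXPTIME-complete. *Journal of Combinatorial Theory, Series B*, 111, 2015.

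[Kinnersley, 2018] W. B. Kinnersley. Bounds on the length of a game of Cops and Robbers. *Discrete Mathematics*, 341(9), 2018.

[Lund *et al.*, 1992] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

[Mamino, 2013] M. Mamino. On the computational complexity of a game of cops and robbers. *Theoretical Computer Science*, 477, 2013.

[Nowakowski and Winkler, 1983] R. Nowakowski and P. Winkler. Vertex-to-vertex pursuit in a graph. *Discrete Mathematics*, 43, 1983.

[Reif, 1984] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2), 1984.

[Santha and Vazirani, 1986] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1), 1986.

[Schürenberg and Stahlberg, 2026] T. Schürenberg and M. J. Stahlberg. Blindfolded pursuit with delays of your choice. *arXiv:2608.27347*, 2026.

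[Shamir, 1992] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4), 1992.

[Shen, 1992] A. Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 39(4), 1992.

[Tomášek *et al.*, 2021] P. Tomášek, K. Horák, A. Aradhye, B. Bošanský, and K. Chatterjee. Solving partially observable stochastic shortest-path games. In *IJCAI*, 2021.

[Trevisan and Vadhan, 2007] L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 16(4), 2007.

[van Lint, 1999] J. H. van Lint. *Introduction to Coding Theory*. Springer, third edition, 1999.
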